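# A short convergence proof for an inexact derivative-free affine scaling Levenberg-Marquardt method under a local error bound condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local convergence results of Wang and Zhu for their derivative-free Levenberg-Marquardt method for nonlinear systems with linear inequality constraints. We keep their smoothness, boundedness and rank conditions and their local error bound, and we assume, as they do, that the iterates approach the solution set. The regularization parameter is proportional to the power $\delta$ of a criticality measure. A single identity for the step gives superlinear convergence for $1\le\delta<2$, and quadratic convergence for $1\le\delta\le2$ under one of their additional hypotheses. A short further argument shows that the rate is quadratic whenever $1\le\delta<2$. Their superlinear theorem was also stated for $\delta=2$, and an example shows that this case is false.

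*Keywords:* derivative-free optimization, Levenberg-Marquardt method, affine scaling, local error bound, quadratic convergence

*2010 MSC:* 65K05, 90C30, 90C56

## 1. Introduction

This paper concerns the constrained system

$$(P)\qquad F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid Ax\ge b\}.$$

Here $F=(f_1,\dots,f_q)^T$ is twice continuously differentiable, but only its values can be computed. The matrix $A$ has rows $a_1^T,\dots,a_l^T$, and $\operatorname{int}(\Omega)=\{x\mid Ax>b\}$ is nonempty.

Yamashita and Fukushima [14] proved that the Levenberg-Marquardt method converges quadratically under a local error bound, even to nonisolated solutions. Fan and Yuan [7] enlarged the range of regularization parameters by means of a singular value decomposition. Inexact steps are treated in [6, 12], constraints in [1, 10], and a constant scaling matrix in [3]. A survey is given in [8].

Wang and Zhu [13] combined inexact steps with interpolation models and the affine scaling of Coleman and Li [4]. The classical arguments do not apply directly to their method. Its regularization matrix is unbounded near the boundary and contains a multiplier term, and the feasibility of the full step has to be proved. Their main results concern regularization exponents $\delta\in[1,2]$. Theorem 5.7 of [13] asserts superlinear convergence, and Theorem 5.9 asserts quadratic convergence under additional hypotheses. The first is derived from a chain of comparison estimates for the subproblem. The second uses a change of variables, singular value decompositions and matrix perturbation theory. We know of no other proof of these theorems.

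We treat both at once. We linearize the error bound at a nearest solution and multiply the step equation by the step. This controls the new residual, the length of the step and its feasibility. No lemma of [13] is used. Under the standing assumptions of [13], recalled in Sections 2 and 4, we obtain the following.

- Theorem 5.7 of [13] holds for $1\le\delta<2$, even without Assumption 5.3 of that paper (Theorem 4.4(a)). The rate is in fact quadratic (Theorem 4.5).
- Theorem 5.9 of [13] holds for all $1\le\delta\le2$, and only one of its additional hypotheses is needed (Theorem 4.4(b)).
- The remaining case of Theorem 5.7, namely $\delta=2$, is false (Proposition 5.1).

Several ingredients have earlier sources. Splitting the residual along the range of the Jacobian, and passing from step lengths to errors, follow [7]. Extracting information on the Jacobian from an error bound is in the spirit of Behling and Iusem [2]. Expressing the relative change of the slacks through a multiplier is standard in affine scaling [4, 13]. The sign argument in Theorem 4.5 is modelled on Stewart's [11].

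Section 2 contains the properties of the scaling and the models, and Section 3 recalls the algorithm. Local convergence is proved in Section 4. The example is given in Section 5, and Section 6 concludes.

**Notation:** Norms are Euclidean, $B(x,\Delta)$ is a closed ball, and $\preceq$ is the semidefinite order. The symbol $O(\cdot)$ bounds the norm of a quantity for all large $k$, with a constant independent of $k$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $a\sim b$ if $a/b\to1$.

## 2. Model properties

Let $x_0\in\operatorname{int}(\Omega)$ be the starting point, and put

$$\Phi(x)=\tfrac12\|F(x)\|^2,\qquad D(x)=\operatorname{diag}\{Ax-b\},\qquad S(x)=AA^T+D(x).$$

**Assumption 2.1** The level set $\mathcal L=\{x\in\Omega\mid\Phi(x)\le\Phi(x_0)\}$ is bounded.

**Assumption 2.2** The matrix $[A,\,-D(x)^{1/2}]$ has full row rank for every $x\in\mathcal L$.

Thus $S(x)$ is uniformly positive definite on the compact set $\mathcal L$, and

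$$P(x)=I-A^TS(x)^{-1}A$$

is uniformly continuous there. Direct multiplication gives

$$AP(x)=D(x)S(x)^{-1}A,\qquad\text{and}\qquad P(x)^{-1}=I+A^TD(x)^{-1}A\ \text{ if }x\in\operatorname{int}(\Omega).\tag{2.1}$$

For $g\in\mathbf R^n$ and $\lambda=S(x)^{-1}Ag$ we also have

$$\|g\|_x^2:=g^TP(x)g=\|g-A^T\lambda\|^2+\lambda^TD(x)\lambda.\tag{2.2}$$

Hence $0\preceq P(x)\preceq I$, and $\|\cdot\|_x$ is a seminorm bounded by $\|\cdot\|$.

Each $f_i$ is modelled by a polynomial $m_i$ of degree at most two that interpolates it on a set $Y=\{y^j\}\subset B(x,\Delta)$. This set contains $x$ and has a fixed number of points. Of the definitions of $\Lambda$-poisedness in [13], we use only this consequence: every $z\in B(x,\Delta)$ can be written as $z=\sum_j\ell_jy^j$ with $\sum_j\ell_j=1$ and $|\ell_j|\le\Lambda$.

**Assumption 2.3** The Hessians of the models $m_i$ are uniformly bounded.

The following estimate is standard [5]. We include its proof.

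**Lemma 2.1** *Under Assumptions 2.1 and 2.3, let $x\in\mathcal L$, let $0<\Delta\le\Delta_{\max}$, and let $Y$ be $\Lambda$-poised in $B(x,\Delta)$. Then $m=(m_1,\dots,m_q)^T$ satisfies $m'(x)-F'(x)=O(\Delta)$, uniformly in $x$ and $Y$.*

**Proof** The function $e=f_i-m_i$ vanishes on $Y$ and has a uniformly bounded Hessian on the ball. Taylor's formula gives $\nabla e(x)^T(y^j-x)=O(\Delta^2)$. Combining these relations with the weights $\ell_j$ gives $\nabla e(x)^T(z-x)=O(\Delta^2)$ for all $z\in B(x,\Delta)$. Therefore $\nabla e(x)=O(\Delta)$. $\square$

## 3. The algorithm

Fix $\zeta>0$, $\delta\in[1,2]$ and $\gamma\in(0,1)$, and write $F_k=F(x_k)$, $D_k=D(x_k)$, $P_k=P(x_k)$. An iteration of the method of [13] has the following form.

**Algorithm**

1. Obtain a model $m$ from a set that contains $x_k$ and is $\Lambda$-poised in $B(x_k,\bar\Delta_k)$, where $\bar\Delta_k\le\min\{\Delta_{\max},\chi_k\}$ and
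$$J_k=m'(x_k),\qquad g_k=J_k^TF_k,\qquad \hat\lambda_k=S(x_k)^{-1}Ag_k,\qquad\chi_k=\|g_k\|_{x_k}.$$

2. Set $\mu_k=\zeta\chi_k^\delta$, $C_k=\operatorname{diag}\{|\hat\lambda_k|\}$ and $R_k=\mu_kI+A^TD_k^{-1}(C_k+\mu_kI)A$. Find $d_k$ such that
$$(J_k^TJ_k+R_k)d_k=-g_k+r_k,\qquad\|r_k\|\le\mu_k\|F_k\|\,\|g_k\|.\tag{3.1}$$

3. If $x_k+d_k\in\operatorname{int}(\Omega)$ and $\Phi(x_k+d_k)\le(1-\gamma)\Phi(x_k)$, set $x_{k+1}=x_k+d_k$. Otherwise obtain $x_{k+1}$ by the backtracking rules of [13], whose details we shall not need.

Since rates of convergence are at issue, the stopping test is omitted. We consider an infinite sequence of strictly feasible iterates with $\chi_k>0$.

**Remark 1** Step 1 is the outcome of Steps 1 and 2 of [13], as used there in (5.21). Our Step 2 combines (3.1), (3.7) and Assumption 5.4 of [13], with $C_k$ as used there in (5.32). The equation for $\hat\lambda_k$ is printed in [13] with both signs. We take the sign for which their identity (2.5), our (2.2), is valid. Then $\chi_k$ is their $|g_{\phi_k}^T\hat\Gamma_k|^{1/2}$, and $\|\nabla\Phi(x)\|_x$ is their $|\nabla\Phi(x)^T\Gamma(x)|^{1/2}$.

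## 4. Local convergence

Let $X^*$ be the solution set of $(P)$.

**Assumption 4.1** The set $X^*$ is nonempty, and $t_k:=\operatorname{dist}(x_k,X^*)\to0$.

**Assumption 4.2** There is $\rho>0$ such that $\|\nabla\Phi(y)\|_y\ge\rho\operatorname{dist}(y,X^*)$ for all $y\in\Omega$ sufficiently close to $X^*$.

Assumptions 2.1–2.3 and 4.1–4.2 are contained in Assumptions 4.1, 4.2, 4.4, 5.1, 5.2 and 5.5 of [13]. They are in force throughout this section.

Since $\Phi(x_0)>0$, all points $y\in\Omega$ close to the compact set $X^*$ belong to $\mathcal L$. For these points, Assumption 4.2 and the inequality $\|\nabla\Phi(y)\|_y\le\|F'(y)\|\|F(y)\|$ give, uniformly in $y$,

$$\operatorname{dist}(y,X^*)\asymp\|F(y)\|\asymp\|\nabla\Phi(y)\|_y.\tag{4.1}$$

We drop the index $k$ when only one iteration is involved. Let $\bar x$ be a solution nearest to $x=x_k$. Put $\bar J=F'(\bar x)$, and let $\Pi$ be the orthogonal projector onto the range of $\bar J$. Define

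$$\beta=\mu+\|C\|,\qquad\tau=t\beta/\mu,\qquad w=F(x)+Jd.$$

**Lemma 4.1** *We have*

$$J-\bar J=O(t),\qquad (I-\Pi)F(x)=O(t^2),\qquad\mu\asymp t^\delta,\qquad\beta=O(t),\qquad r=O(\mu t^2).$$

*In particular, $t^2=O(\mu)=O(\beta)$.*

**Proof** By Lemma 2.1, $J$ is bounded. So $g$, $\chi$ and $C$ are $O(t)$, and $r=O(\mu t^2)$. Using Lemma 2.1 again with $\bar\Delta\le\chi$ gives $J-F'(x)=O(t)$. Hence $J-\bar J=O(t)$ and $g-\nabla\Phi(x)=O(t^2)$. By (4.1), $\chi\asymp t$, so $\mu\asymp t^\delta$ and $\beta=O(t)$. Finally, $F(x)=\bar J(x-\bar x)+O(t^2)$. $\square$

The next lemma is the linear form of the error bound. It allows $\bar x$ to lie on the boundary of $\Omega$.

**Lemma 4.2** *Uniformly in $u\in\mathbf R^q$, we have $\Pi u=O(\|\bar J^Tu\|_x)$.*

**Proof** Call $v$ feasible if $\bar x+hv\in\Omega$ for all small $h>0$. For such $v$, apply (4.1) at $\bar x+hv$, divide by $h$ and let $h\downarrow0$. With a constant $K$ independent of $\bar x$, we obtain

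$$\|\bar Jv\|\le K\|\bar J^T\bar Jv\|_{\bar x}.\tag{4.2}$$

Let $\bar P=P(\bar x)$. By (2.1), $a_i^T\bar P=0$ for every constraint active at $\bar x$. So if $v$ is feasible, then so is $v+\bar Pz$ for every $z$. Choose $z$ to minimize $\|\bar J(v+\bar Pz)\|$. The normal equations are $\bar P\bar J^T\bar J(v+\bar Pz)=0$, so (4.2) gives $\bar J(v+\bar Pz)=0$. Since feasible directions span $\mathbf R^n$, the matrices $\bar J$ and $\bar J\bar P$ have the same range.

Consequently $\Pi u=\bar Jv$ for some $v$ in the range of $\bar P$, and this $v$ is feasible. Since $\bar J^T\Pi u=\bar J^Tu$, (4.2) yields

$$\|\Pi u\|^2\le K^2\|\bar J^Tu\|_{\bar x}^2\le K^2\|\bar J^Tu\|_x^2+K^2\|\bar P-P(x)\|\,\|\bar J\|^2\|\Pi u\|^2.$$

As $\bar P-P(x)\to0$, the last term can be absorbed on the left. $\square$

We can now estimate the step.

**Lemma 4.3** *We have*

$$\|d\|^2=O(t\tau),\qquad\Pi w=O(t^2),\qquad w=O(t^2+t\|d\|),\qquad D^{-1}Ad=O(\tau).$$

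**Proof** Equation (3.1) reads

$$J^Tw+Rd=r.\tag{4.3}$$

Put $E^2=\|w\|^2+d^TRd$. By (2.1), $\mu I\preceq R\preceq\beta P^{-1}$. Hence $\|d\|\le E/\sqrt\mu$ and $\|Rd\|_x\le\sqrt\beta\,E$. Lemmas 4.1 and 4.2 and (4.3) give

$$\Pi w=O(\|J^Tw\|_x+t\|w\|)=O(\sqrt\beta\,E+\mu t^2).\tag{4.4}$$

Multiply (4.3) by $d^T$ and use $Jd=w-F(x)$. This gives the identity $E^2=w^TF(x)+r^Td$. Therefore

$$E^2=(\Pi w)^TF(x)+w^T(I-\Pi)F(x)+r^Td=O(t\sqrt\beta\,E+t^2\beta),$$

and so $E=O(t\sqrt\beta)$. It follows that $\|d\|^2=O(t\tau)$ and, by (4.4), that $\Pi w=O(t\beta)=O(t^2)$. The third estimate follows from

$$(I-\Pi)w=(I-\Pi)\big(F(x)+(J-\bar J)d\big)=O(t^2+t\|d\|).$$

For the last estimate, put $\nu=(C+\mu I)D^{-1}Ad$, so that $Rd=\mu d+A^T\nu$. By (4.3),

$$A^T\nu=r-\mu d-\bar J^T\Pi w-(J-\bar J)^Tw=O(t\beta).$$

Also $\nu^TD\nu\le\beta\,d^TRd=O(t^2\beta^2)$. Thus $\nu^TS(x)\nu=O(t^2\beta^2)$, and $\nu=O(t\beta)$. Finally, $\|D^{-1}Ad\|\le\|\nu\|/\mu=O(\tau)$. $\square$

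As in [13, (5.51)], let $N_k=J_k^TJ_k-P_kJ_k^TJ_kP_k$.

**Theorem 4.4** *Under Assumptions 2.1–2.3 and 4.1–4.2, suppose that one of the following holds:*

*(a) $1\le\delta<2$, in which case put $p=3-\delta$;*

*(b) $1\le\delta\le2$ and $N_k=O(\mu_k)$, in which case put $p=2$.*

*Then $x_{k+1}=x_k+d_k$ for all large $k$, the sequence $\{x_k\}$ converges to a point $x^*\in X^*$, and*

$$t_{k+1}=O(t_k^p),\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p).$$

**Proof** We first check that $\tau=O(t^{p-1})$. In case (a) this follows from Lemma 4.1. In case (b), since $0\preceq I-P\preceq I-P^2$,

$$\hat\lambda^TS(x)\hat\lambda=g^T(I-P)g\le\|F(x)\|^2\operatorname{tr}\big(J(I-P^2)J^T\big)=\|F(x)\|^2\operatorname{tr}N=O(t^2\mu)=O(\mu^2).$$

So $C=O(\mu)$ and $\tau=O(t)$.

Lemma 4.3 now gives $\|d\|^2=O(t^p)$ and $D^{-1}Ad\to0$. The latter says that the relative change of every slack tends to zero, so $x+d\in\operatorname{int}(\Omega)$ for large $k$. Moreover,

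$$F(x+d)=w+(F'(x)-J)d+O(\|d\|^2)=O(t^2+\|d\|^2)=O(t^p).$$

Since $\|F(x)\|\asymp t$ and $p>1$, Step 3 accepts the full step. By (4.1),

$$t_{k+1}=O(t_k^2+\|d_k\|^2)=O(t_k^p).\tag{4.5}$$

From $t_k\le\|d_k\|+t_{k+1}$ we get $t_k\le2\|d_k\|$ for large $k$. Hence $t_{k+1}=O(\|d_k\|^2)$, and

$$\|d_{k+1}\|=O(t_{k+1}^{p/2})=O(\|d_k\|^p).$$

In particular, $\|d_{k+1}\|\le\|d_k\|/3$ eventually. So $x_k$ converges to some $x^*\in X^*$, and

$$\tfrac12\|d_k\|\le\|x_k-x^*\|\le\tfrac32\|d_k\|.\tag{4.6}$$

The last two displays give the asserted rate. $\square$

**Remark 2** Case (a) contains Theorem 5.7 of [13] for $\delta<2$. Theorem 5.9 of [13] assumes $\|\Lambda_k\|\le\omega\mu_k$, where $\Lambda_k$ is the diagonal matrix of eigenvalues of $N_k$ and $\omega\in(0,1)$. That theorem is therefore contained in case (b). Its other additional hypotheses are not needed.

The next result is not required for either of those theorems. It improves the order in case (a), and in particular it covers the order $1+\delta/4$ that appears in the proof in [13].

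**Theorem 4.5** *Under Assumptions 2.1–2.3 and 4.1–4.2, if $1\le\delta<2$, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

**Proof** It suffices to show that $d_k=O(t_k)$. Indeed, (4.5) then gives $d_{k+1}=O(t_k^2)=O(\|d_k\|^2)$, and (4.6) applies.

Suppose instead that $t/\|d\|\to0$ and $d/\|d\|\to v$ along a subsequence. We have $Jd=w-F(x)=O(t)$ and, by (4.6), $J-F'(x^*)=O(\|d\|)$. Hence $F'(x^*)v=0$ and $Jv=O(\|d\|)$.

For large $k$ in the subsequence, $(a_i^Tv)(a_i^Td)\ge0$ for every $i$. Since $D^{-1}(C+\mu I)$ is diagonal and positive, $v^TRd\ge\mu v^Td$. By (4.3) and Lemmas 4.1 and 4.3,

$$\mu v^Td\le v^Tr-(Jv)^T\Pi w-\big((I-\Pi)(J-\bar J)v\big)^Tw=O(t^2\|d\|).$$

As $v^Td\sim\|d\|$, we obtain $\mu=O(t^2)$ along the subsequence. This contradicts $\mu\asymp t^\delta$ with $\delta<2$. $\square$

## 5. An example

Coleman-Li iterations are known to lose their fast convergence on some degenerate problems [9]. In the following example the loss occurs at an interior solution.

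**Example 1** Let $x=(u,v)$ and

$$F(u,v)=u^2+v^2-1,\qquad\Omega=\{(u,v)\mid u\le2\}.$$

Take $\delta=2$, $\zeta=5/18$, $\gamma=1/2$ and $r_k=0$. Use six poised interpolation points, so that the model equals $F$.

**Proposition 5.1** *For suitable starting points in Example 1, all assumptions of [13, Theorem 5.7] hold and $x_k\to x^*=(1,0)$, but*

$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge\frac1{10}.$$

**Proof** Write $f=F(u,v)$ and $s=2-u$, and consider

$$U=\{(u,v)\mid u>0,\ 0<v<\varepsilon,\ 16v^2\le f\le100v^2\}.$$

On $U$ we have $u=1+O(v^2)$ and $y:=v/\sqrt f\in[1/10,1/4]$. The following asymptotic relations hold uniformly on $U$ as $v\to0$.

Here $J=2(u,v)$ and $P=\operatorname{diag}\{s/(1+s),1\}$. Thus

$$C=\frac{2fu}{1+s}\sim f,\qquad\mu\sim\frac59f^2,\qquad R=\operatorname{diag}\{R_1,\mu\},\qquad R_1=\mu+\frac{C+\mu}{s}\sim f.$$

Put $c=10/9+2y^2\in[1.13,1.24]$. By (4.3), $d=-R^{-1}J^Tw$. Substituting this in $w=f+Jd$, we find

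$$w=\frac{f}{1+4u^2/R_1+4v^2/\mu}\sim\frac{5f^2}{18c}.$$

The two components of the step are therefore $d_u=-2uw/R_1=O(f)$ and $d_v=-2vw/\mu\sim-v/c$. At the point $x+d$ we get $f^+=w+\|d\|^2\sim v^2/c^2$, and hence

$$\frac{v^+}{v}=1-\frac1c+o(1),\qquad y^+=c-1+o(1),\qquad\frac{f^+}{f}\sim\frac{y^2}{c^2}.$$

For small $\varepsilon$ it follows that

$$u^+>0,\qquad\frac1{10}<\frac{v^+}v<\frac15,\qquad\frac1{10}<y^+<\frac14,\qquad 0<f^+<\frac f{16}.$$

So the full step is accepted and $U$ is invariant. If $x_0\in U$, then $x_k\to x^*$ and $\|x_k-x^*\|\sim v_k$, which gives the asserted lower bound.

It remains to check the assumptions. The level set is bounded, $D$ is bounded on it, $S\ge1$ there, and the model Hessian is $2I$. The solution set is the unit circle. Near it,

$$P\succeq I/3,\qquad\|\nabla\Phi(x)\|=2|f|\,\|x\|,\qquad\operatorname{dist}(x,X^*)=\frac{|f|}{1+\|x\|},$$

so the error bound holds. Finally, Assumption 5.3 of [13] requires $\|D_k^{-1/2}A(\bar x_k-x_k)\|\le\theta\|F_k\|$ for some $\theta\in(0,1)$ and all large $k$. The left side is at most $t_k/\sqrt{s_k}\sim f_k/2$, so $\theta=3/4$ works. $\square$

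**Remark 3** In this example $\|d_k\|\asymp\sqrt{t_k}$, so the bound $d_k=O(t_k)$ of [13, Lemma 5.2] fails. The error occurs in passing from (5.13) to (5.16) there. The multiplier term contributes $O(t_k^3)$ to the subproblem, and division by $\mu_k$ leaves $O(t_k^{3-\delta})$ rather than $O(t_k^2)$.

## 6. Final conclusions

The local analysis of the method of Wang and Zhu reduces to the linearized error bound of Lemma 4.2 and the identity $\|w\|^2+d^TRd=w^TF(x)+r^Td$. Under Assumptions 2.1–2.3 and 4.1–4.2, the full step is eventually accepted and convergence is quadratic for every $\delta\in[1,2)$. For $\delta=2$ the same holds if $N_k=O(\mu_k)$, which is a hypothesis of their quadratic theorem. Without an additional hypothesis, convergence for $\delta=2$ may be only linear.
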